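# Wavelet estimation of function derivatives from a heteroscedastic multichannel convolution model with mostly unknown blurring functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic function $f$ is seen through $n$ noisy channels, each with its own ordinary smooth blurring function, and the target is the derivative $f^{(d)}$. Navarro, Chesneau, Fadili and Sassi obtained convergence rates over Besov balls when every blurring function is known. We show that their rates, without the logarithmic factor, remain attainable when all but a polynomially small fraction of the blurring functions are unknown and unobserved. The unknown ones range over a nonparametric class defined by a phase condition and a Hölder condition in log-frequency. We find the minimax risk, up to constants, as a function of the set of known channels, the blur widths and the Hölder exponent. One explicit estimator attains it without knowing this exponent or the Besov ball. For a family containing the Laplace kernels, we also show that under two identifiability conditions no known channel is needed.

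**AMS subject classifications:** 62G07, 62G20.

**Keywords:** deconvolution, multichannel observations, unknown kernels, derivative estimation, wavelets, minimax.

## 1 Introduction

### 1.1 Problem statement

Consider the $n$ channels
$$
dY_v(t)=(f\star g_v)(t)\,dt+\epsilon\,dW_v(t),\qquad t\in[0,1],\quad v=1,\dots,n. \tag{1}
$$
The functions $f,g_1,\dots,g_n$ are real, 1-periodic and square-integrable on $[0,1]$, and $\star$ is periodic convolution. The noise level $\epsilon>0$ is known, and the $W_v$ are independent Brownian motions. We estimate the weak derivative $h=f^{(d)}$, $d\ge0$, under the mean integrated squared error (MISE) $\mathbb E\|\hat h-h\|^2$.

Only the $g_v$ with $v$ in a set $K\subset\{1,\dots,n\}$ are known. We call these channels *calibrated*. No measurement of the other blurring functions is available. We ask how small $K$ can be before the rate of convergence deteriorates.

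We write $\mathcal F(w)(\ell)=\int_0^1w(t)e^{-2\pi\mathrm i\ell t}dt$ for the Fourier coefficients of $w$.

### 1.2 Overview of previous work

Wavelet methods for multichannel deconvolution with known kernels were developed in [6, 15, 16]. Dependent errors and random designs are considered in [2, 1].

Our starting point is the paper of Navarro, Chesneau, Fadili and Sassi [13]. There, all channels are calibrated and $|\mathcal F(g_v)(\ell)|$ has order $(1+\sigma_v^2\ell^2)^{-\delta/2}$. Put
$$
\nu=\delta+d,\qquad \alpha=(1/p-1/2)_+,\qquad \rho_n=\sum_{v=1}^n(1+\sigma_v^2)^{-\delta}.
$$
Theorem 4.1 of [13] concerns the Besov balls $\mathbf B^s_{p,r}(M)$ with $s>1/p$ and
$$
s>(2\nu+1)\alpha. \tag{2}
$$
It bounds the MISE of a block thresholding estimator by $C\rho_n^{-2s/(2s+2\nu+1)}$, times a power of $\log\rho_n$ if $p<2$. The accompanying lower bound has $\sum_v\sigma_v^{-2\delta}$ in place of $\rho_n$. For a known homogeneous operator, Johnstone and Paul [11] later obtained the exact adaptive rates, both under (2) and beyond it, by complexity penalization.

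Minimax theory for unknown operators usually rests on a separate noisy observation of the operator [8, 5, 10, 3]. In signal processing, finitely many short filters can be identified from relations between their outputs [21]. We know of no minimax result for a mixture of calibrated channels and unobserved nonparametric ones.

### 1.3 Contributions and relation to prior work

We weaken the assumption in [13, Theorem 4.1] that the kernels are known, a problem raised in the conclusion of that paper. Theorems 4.1 and 4.2 give matching nonasymptotic bounds on the minimax risk.

For example, let the widths $\sigma_v$ be of order one, let $p\ge2$, and let the unknown transfer functions have Hölder exponent $\gamma$ in log-frequency. If $s\ne2\nu\gamma$, the minimax risk has order
$$
n^{-\frac{2s}{2s+2\nu+1}}+|K|^{-\frac{2(s+\gamma)}{2(s+\gamma)+2\nu+1}}+|K|^{-\frac{s}{s+\nu}}.
$$
So for $\gamma>s/(2\nu)$, of the order of $n^{1-1/(2s+2\nu+1)}$ calibrated channels are necessary and sufficient to keep the rate of [13]. For general $p$ under (2), a polynomially small fraction suffices exactly when $\gamma>\alpha$. Theorem 4.3 treats a parametric family for which $K$ may be empty.

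The case $K=\{1,\dots,n\}$ gives the rate of [13] without its logarithm, and closes the gap between its two bounds for arbitrary $\sigma_v$. The removal of that logarithm for known kernels is due in substance to [11], and our denoising step is of the same type. What is new is the treatment of unknown kernels, in both the upper and the lower bounds.

The estimator combines Gaussian model selection [4], sample cloning [14], and the classical idea of equalizing a channel by a short least-squares filter. The uncalibrated channels determine each frequency band of $h$ up to a slowly varying filter. The calibrated channels then only have to estimate a few filter coefficients per band.

### 1.4 Paper organization

Section 2 fixes the wavelet notation. Section 3 gives the assumptions and the estimator, and Section 4 the risk bounds. Section 5 lists open points. All the theorems are proved in Section 6.

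## 2 Wavelets and Besov balls

### 2.1 Periodized Meyer wavelets

Take a real Meyer wavelet that decays at least as fast as $|t|^{-2}$. Its periodizations $\psi_{j,k}$, $j\ge0$, $0\le k<2^j$, form with the constant $1$ an orthonormal basis of $L^2[0,1]$. We have $\psi_{j,k}=\psi_{j,0}(\cdot-k2^{-j})$, and the Fourier coefficients of $\psi_{j,k}$ vanish outside
$$
\mathcal C_j=\{\ell\in\mathbb Z:\ 2^j/3<|\ell|<2^{j+2}/3\}.
$$
Let $w_j\in\mathbb R^{2^j}$ be the vector of level-$j$ coefficients of a function $w$, and put $\|w\|_{(j)}^2=\sum_{\ell\in\mathcal C_j}|\mathcal F(w)(\ell)|^2$. Only consecutive bands overlap, so
$$
\|w_j\|_2^2\le\|w\|_{(j)}^2\le\sum_{|i-j|\le1}\|w_i\|_2^2,\qquad \sum_j\|w\|_{(j)}^2\le2\|w\|^2. \tag{3}
$$
We also use the standard inequalities [12]
$$
\|w_j\|_p\le C2^{j(1/p-1/2)}\|w\|_{L^p},\qquad
\Big\|\sum_k\beta_k\psi_{j,k}\Big\|_{L^p}\le C2^{j(1/2-1/p)}\|\beta\|_p. \tag{4}
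$$

### 2.2 Besov balls

Let $1\le p,r\le\infty$, $M>0$ and $s>\alpha$, and put $s'=s-\alpha$. With $b_j(w)=2^{j(s+1/2-1/p)}\|w_j\|_p$, define
$$
\mathbf B^s_{p,r}(M)=\big\{w:\ |\mathcal F(w)(0)|+\|(b_j(w))_{j\ge0}\|_r\le M\big\}.
$$
An equivalent norm, such as that of [13], changes only the constants below.

## 3 The equalized wavelet estimator

### 3.1 The assumptions on the blurring functions

Fix $\delta>1$, $0<c_g<C_g$ and nominal widths $\sigma_1,\dots,\sigma_n>0$, all known. Put $e_v(x)=(1+\sigma_v^2x^2)^{-\delta/2}$. As in [13], every channel satisfies
$$
c_ge_v(\ell)\le|\mathcal F(g_v)(\ell)|\le C_ge_v(\ell),\qquad\ell\in\mathbb Z. \tag{5}
$$
Nothing more is required of the calibrated channels.

Let $q:\mathbb R\to\mathbb C$. For $\gamma>0$, let $k$ be the largest integer smaller than $\gamma$, and set
$$
\|q\|_{C^\gamma}=\sum_{i=0}^k\|q^{(i)}\|_\infty+\sup_{x\ne x'}\frac{|q^{(k)}(x)-q^{(k)}(x')|}{|x-x'|^{\gamma-k}}.
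$$
For $\gamma=0$ use the supremum norm. We assume that, for some $\gamma\ge0$ and every $v\notin K$,
$$
\mathcal F(g_v)(\ell)=e_v(\ell)\,q_v(\log\ell)\quad(\ell\ge1),\qquad \operatorname{Re}q_v\ge c_g,\qquad\|q_v\|_{C^\gamma}\le C_g. \tag{6}
$$
The functions $q_v$ are unknown and may all differ. The last condition is of Mikhlin type. Let $\mathcal G_\gamma$ be the set of families $(g_v)_{v\notin K}$ satisfying (5) and (6).

**Example 3.1.** Let $\mathcal F(g_v)(\ell)=a_v(1+\tilde\sigma_v^2\ell^2)^{-\delta/2}$, with unknown gain $a_v$ and unknown width $\tilde\sigma_v$. The case $\delta=2$ contains the Laplace kernels used in [13]. Suppose that $a_v$ and $\tilde\sigma_v/\sigma_v$ lie in a fixed compact subset of $(0,\infty)$. Then
$$
q_v(x)=a_v\Big(\frac{1+\sigma_v^2e^{2x}}{1+\tilde\sigma_v^2e^{2x}}\Big)^{\delta/2}
$$
is bounded below and has bounded derivatives of every order, uniformly in $v$. So (6) holds for each $\gamma$ with suitable constants. It also holds for arbitrary mixtures of such kernels. In particular, the widths need only be known up to a constant factor.

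Define
$$
\rho_n(x)=\sum_{v=1}^ne_v(x)^2,\qquad\kappa_n(x)=\sum_{v\in K}e_v(x)^2,\qquad
\tau_j^2=\frac{4^{jd}}{\rho_n(2^j)},\qquad\omega_j^2=\frac{4^{jd}}{\kappa_n(2^j)}.
$$
Thus $\tau_j$ is the noise level at resolution $j$ when all channels are pooled, and $\omega_j$ is the noise level when only the calibrated ones are. We have $\rho_n=\rho_n(1)$, and we put $\kappa_n=\kappa_n(1)$. Except in Theorem 4.3, we assume $\kappa_n\ge1$. Then
$$
\tau_0\le\omega_0\le1,\qquad \tau_j\le\tau_{j+1}\le2^\nu\tau_j,\qquad\omega_j\le\omega_{j+1}\le2^\nu\omega_j. \tag{7}
$$

Constants $c,C$, and those implied by $\asymp$, may depend on $s,p,r,M,\gamma,d,\delta,\epsilon,c_g,C_g$ and the wavelet. They do not depend on $n$, $K$ or the $\sigma_v$.

### 3.2 The estimator

**Pooling.** Draw independent Brownian motions $W_v'$ and put $Y_v^\pm=Y_v\pm\epsilon W'_v$. This gives two independent copies of (1) with noise level $\sqrt2\epsilon$. Let $y^\pm_{\ell,v}=\int_0^1e^{-2\pi\mathrm i\ell t}dY_v^\pm(t)$. Set $\tilde g_v(\ell)=\mathcal F(g_v)(\ell)$ for $v\in K$ and $\tilde g_v(\ell)=e_v(\ell)$ otherwise. Define, with $0^0=1$,
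$$
U(\ell)=(2\pi\mathrm i\ell)^d\sum_{v=1}^n\frac{e_v(\ell)^2}{\rho_n(\ell)}\frac{y^+_{\ell,v}}{\tilde g_v(\ell)},\qquad
V(\ell)=(2\pi\mathrm i\ell)^d\sum_{v\in K}\frac{e_v(\ell)^2}{\kappa_n(\ell)}\frac{y^-_{\ell,v}}{\tilde g_v(\ell)}.
$$
Let $U_j\in\mathbb R^{2^j}$ have entries $\sum_{\ell}U(\ell)\overline{\mathcal F(\psi_{j,k})(\ell)}$, and define $V_j$ likewise.

These vectors are Gaussian, with $\mathbb EV_j=h_j$ and $\mathbb EU_j=u_j$. Here $u$ is the real function of mean zero given by
$$
\mathcal F(u)(\ell)=q(\log\ell)\,\mathcal F(h)(\ell)\quad(\ell\ge1),\qquad q(x)=\sum_{v=1}^n\frac{e_v(e^x)^2}{\rho_n(e^x)}\,q_v(x), \tag{8}
$$
where $q_v=1$ for $v\in K$. By (5) and Parseval's identity,
$$
\operatorname{Cov}U_j\preceq\lambda\tau_j^2I,\qquad\operatorname{Cov}V_j\preceq\lambda\omega_j^2I,\qquad
\lambda=\frac{2\epsilon^2(2\pi)^{2d}(4/3)^{2\nu}}{\min(c_g,1)^2}. \tag{9}
$$

**Selection rule.** Take a vector $Z$, a variance bound $\eta^2$, and a finite list of subspaces $S$ with weights $x_S\ge0$. The list starts with $\{0\}$, of weight $0$. The rule returns the orthogonal projection of $Z$ onto the first subspace that minimizes
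$$
\operatorname{dist}(Z,S)^2+\operatorname{pen}(S),\qquad\operatorname{pen}(S)=16\eta^2(\dim S+x_S).
$$
The *coordinate list* at level $j$ consists of all coordinate subspaces of $\mathbb R^{2^j}$. Those of dimension $D\ge1$ have weight $(2\nu+3)D\log(e2^j/D)$.

Let $J$ be the first level with $\tau_J\ge1$, and let $\mathcal D_j=\{1,2,4,\dots,2^j\}$.

**Step 1: denoising.** For $j\le J$, apply the rule to $U_j$ with $\eta^2=\lambda\tau_j^2$ and the coordinate list. Call the result $\hat u_j$, and put $\hat u=\sum_{j\le J}\sum_k\hat u_{j,k}\psi_{j,k}$.

**Step 2: equalization.** For $D\in\mathcal D_j$, let
$$
E_{j,D}=\operatorname{span}\big\{\big(\hat u(\cdot-k2^{-j-2})\big)_j:\ |k|\le2D\big\}\subset\mathbb R^{2^j},
$$
with weight $D$. Call level $j$ *active* if $\|\hat u\|_{(j)}\ge\omega_j$. For $j\le J$, apply the rule to $V_j$ with $\eta^2=\lambda\omega_j^2$. Use the coordinate list, and add the spaces $E_{j,D}$ to it if the level is active. Call the result $\hat h_j$. The estimator is
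$$
\hat h=V(0)+\sum_{j\le J}\sum_k\hat h_{j,k}\psi_{j,k}. \tag{10}
$$

It does not depend on $s,p,r,M$ or $\gamma$. Level $j$ requires two sorts and at most $j+1$ least-squares fits. By Jensen's inequality, averaging over the $W'_v$ gives a nonrandomized version with no larger risk.

## 4 Minimaxity results over Besov balls

### 4.1 Minimax upper bound for the MISE

Put $\bar\gamma=\max(\gamma,\alpha)$. For $b\ge0$, let
$$
F_j(b)=\max_{D\in\mathcal D_j}\min\Big\{D\tau_j^2\log\frac{e2^j}D,\ b^24^{-js'}D^{-2\alpha}\Big\},\qquad
G_j(b)=\max_{D\in\mathcal D_j}\min\big\{D\omega_j^2,\ b^24^{-js'}D^{-2\bar\gamma}\big\},
$$
and define
$$
\Phi_n=\sup_{\|(b_j)\|_r\le M}\sum_{j\ge0}F_j(b_j),\qquad\Psi_n=\sup_{\|(b_j)\|_r\le M}\sum_{j\ge0}G_j(b_j).
$$

**Theorem 4.1.** *Assume (5), and let $s>\alpha$ and $\gamma\ge0$. Suppose that (2) holds or that $\gamma>\alpha$. Then the estimator (10) satisfies*
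$$
\sup_{(g_v)\in\mathcal G_\gamma}\ \sup_{f^{(d)}\in\mathbf B^s_{p,r}(M)}\mathbb E\|\hat h-f^{(d)}\|^2\le C(\Phi_n+\Psi_n).
$$

The two terms can be evaluated as follows.

**Proposition 4.1.** *(a) Under (2), $\Phi_n\asymp N_n^{-2s}$, where $N_n$ solves $N^{2s+2d+1}=\rho_n(N)$. In particular,*
$$
\Phi_n\le C\rho_n^{-2s/(2s+2\nu+1)}.
$$

*(b) Let*
$$
\mu=\min\Big\{\frac{s'}{s'+\nu},\ \frac{2(s'+\bar\gamma)}{2(s'+\bar\gamma)+2\nu+1}\Big\}.
$$
*Let $\chi=\big(1-\frac2{(2\bar\gamma+1)r}\big)_+$ if $s'=2\nu\bar\gamma$, and $\chi=0$ otherwise. Then*
$$
\Psi_n\le C\kappa_n^{-\mu}\log^\chi(e\kappa_n).
$$

*(c) If $\min_v\sigma_v\ge\sigma_->0$, the bounds on $\Phi_n$ and $\Psi_n$ in (a) and (b) are two-sided, with constants depending also on $\sigma_-$.*

**Remark 4.1.** If $K=\{1,\dots,n\}$, condition (6) is void, so we may take $\gamma=1$, and $\Psi_n\le\Phi_n$. By Theorem 4.2 below, $\Phi_n$ is therefore the order of the minimax risk for known kernels. It can differ from both bounds of [13] by powers of $n$. For $\sigma_v=1/v$ and under (2), it has order $n^{-2s/(2s+2d+1)}$.

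### 4.2 Minimax lower bound for the MISE

**Theorem 4.2.** *Let $s>\alpha$ and $\gamma\ge0$, and fix any calibrated kernels satisfying (5). Then*
$$
\inf_{\tilde h}\ \sup_{(g_v)\in\mathcal G_\gamma}\ \sup_{f^{(d)}\in\mathbf B^s_{p,r}(M)}\mathbb E\|\tilde h-f^{(d)}\|^2\ge c(\Phi_n+\Psi_n),
$$
*where the infimum runs over all estimators.*

Assume (2), $\min_v\sigma_v\ge\sigma_-$ and $s'\ne2\nu\bar\gamma$. The results above show that the rate $\rho_n^{-2s/(2s+2\nu+1)}$ is attainable if and only if
$$
\kappa_n\ge c\,\rho_n^{\vartheta}\quad\text{for some }c>0,\qquad\text{where }\ \vartheta=\frac{2s}{\mu(2s+2\nu+1)}.
$$
Condition (2) is equivalent to $s'/(s'+\nu)>2s/(2s+2\nu+1)$. Hence $\vartheta<1$ if $\gamma>\alpha$, and $\vartheta=1$ otherwise. In the latter case the uncalibrated channels do not improve the rate at all.

**Remark 4.2.** The condition $\operatorname{Re}q_v\ge c_g$ cannot simply be replaced by $|q_v|\ge c_g$. Let $\min_v\sigma_v\ge\sigma_-$, and give the uncalibrated kernels independent random signs. The Kullback–Leibler divergence of $\frac12N(a,I)+\frac12N(-a,I)$ from $N(0,I)$ is at most $\log\cosh\|a\|^2\le\|a\|^4/2$.

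Take the first packing of Section 6.4 at one level, with $D=2^j$ and $\|h\|$ a small multiple of $2^{-js}$. The divergence from pure noise is then at most a small multiple of $\kappa_n2^{-2j(s+\nu)}+\rho_n2^{-4j(s+\nu)}$. Choose $j$ so that this is of order $2^j$. Fano's inequality gives the lower bound
$$
c\min\big\{\kappa_n^{-2s/(2s+2\nu+1)},\ \rho_n^{-2s/(4s+4\nu+1)}\big\}.
$$
The known-kernel rate would then force $\kappa_n\asymp\rho_n$.

### 4.3 A case with no calibrated channel

Without calibration, $f$ is in general not identifiable. Even for Laplace kernels, this happens if all the widths are equal, or if $f$ is a single sinusoid. We now exclude degeneracies of these two kinds.

Let $K=\varnothing$ and $\delta=2m$, with $m\ge1$ an integer. Suppose that
$$
\mathcal F(g_v)(\ell)=\frac1{P_v(\ell^2)},\qquad P_v(0)=1,\qquad c_g\le\frac{(1+\ell^2)^m}{P_v(\ell^2)}\le C_g\quad(\ell\in\mathbb Z), \tag{11}
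$$
where $P_v$ is an unknown real polynomial of degree $m$ with coefficient vector $\mathbf p_v\in\mathbb R^{m+1}$.

**Theorem 4.3.** *Assume (11) and $n\ge2^\delta$. Fix $c_0\in(0,1)$ and an integer $L$. Suppose that*

1. *$n^{-1}\sum_v\mathbf p_v\mathbf p_v^\top\succeq c_0I$;*
2. *$c_0\le|\mathcal F(f)(\ell)|\le1/c_0$ for at least $m+1$ values $\ell\in\{1,\dots,L\}$.*

*There is an estimator $\check h$, depending only on $m,d,\epsilon,c_g,C_g,c_0,L$, such that for all $s>\alpha$ and all such $f$ with $f^{(d)}\in\mathbf B^s_{p,r}(M)$,*
$$
\mathbb E\|\check h-f^{(d)}\|^2\le C\Phi_n.
$$
*Here $\Phi_n$ is computed with $\sigma_v=1$, and $C$ may depend also on $c_0$ and $L$. Under (2), the bound is $Cn^{-2s/(2s+2\nu+1)}$.*

For Laplace kernels of unit mass, $P_v(x)=1+\tilde\sigma_v^2x$. Condition 1 then says that the empirical variance of the $\tilde\sigma_v^2$ is bounded below.

## 5 Conclusion and perspectives

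We have determined how much calibration the rates of [13] require, on the whole range of Besov balls considered there and for every $\gamma\ge0$. Outside that range, when also $\gamma\le\alpha$, we have no upper bound matching Theorem 4.2. It also remains open to adapt to widths whose orders of magnitude are unknown, and to extend Theorem 4.3 to transfer functions that are not rational. We have not studied the estimators numerically.

## 6 Proofs

### 6.1 Preparatory results

For $p>2$ we have $\mathbf B^s_{p,r}(M)\subset\mathbf B^s_{2,r}(M)$, and $\Phi_n,\Psi_n$ are the same as for $p=2$. We therefore assume $p\le2$ when proving upper bounds, so that $b_j(w)=2^{js'}\|w_j\|_p$.

We write $F_j^K$ and $\Phi_n^K$ for $F_j$ and $\Phi_n$ with $\omega_j$ in place of $\tau_j$. Replacing $M$ by $CM$, with $C\ge1$, multiplies $\Phi_n$ and $\Psi_n$ by at most $C^2$. Taking $D=1$ in the definitions gives
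$$
\tau_0^2\le C\Phi_n,\qquad\omega_0^2\le C\Psi_n,\qquad\sum_{j>J}\|w_j\|_2^2\le C\Phi_n\quad\text{for }w\in\mathbf B^s_{p,r}(CM). \tag{12}
$$
The last bound uses $\tau_j\ge1$ for $j>J$.

The first lemma is a variant of the oracle inequality of Birgé and Massart [4]; see also [11, Proposition 4.1].

**Lemma 6.1.** *Let $Z=\beta+\xi$, where $\xi$ is centered Gaussian with covariance at most $\eta^2I$. Let $\hat\beta$ be the output of the selection rule. Let $\Sigma$ be the sum of $e^{-x_S}$ over all entries of the list except the initial $\{0\}$. Then*
$$
\mathbb E\|\hat\beta-\beta\|_2^2\le\min_S\big\{3\operatorname{dist}(\beta,S)^2+4\operatorname{pen}(S)\big\}+64\eta^2\Sigma.
$$

*Proof.* Fix $S$. Let $\Pi_S$ be the orthogonal projection onto $S$, let $\beta_S=\Pi_S\beta$, and let $\hat S$ be the selected space. By minimality,
$$
\|\hat\beta-\beta\|_2^2\le\|\beta_S-\beta\|_2^2+2\langle\xi,\hat\beta-\beta_S\rangle+\operatorname{pen}(S)-\operatorname{pen}(\hat S).
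$$
Also $2\langle\xi,\hat\beta-\beta_S\rangle\le\frac14\|\hat\beta-\beta_S\|_2^2+4\|\Pi_{S+\hat S}\xi\|_2^2$. Therefore
$$
\tfrac12\|\hat\beta-\beta\|_2^2\le\tfrac32\|\beta_S-\beta\|_2^2+2\operatorname{pen}(S)+\sum_{S'}\big(4\|\Pi_{S+S'}\xi\|_2^2-\operatorname{pen}(S)-\operatorname{pen}(S')\big)_+.
$$
For every subspace $T$ we have $\mathbb E\exp(\|\Pi_T\xi\|_2^2/(4\eta^2))\le2^{\dim T/2}$. Since $y_+\le e^y$, the term indexed by $S'$ has mean at most $16\eta^2e^{-x_S-x_{S'}}$. It vanishes if $S=S'=\{0\}$. The sum therefore has mean at most $32\eta^2\Sigma$. ∎

**Lemma 6.2.** *Let $B,\theta\ge0$, and let $a:\mathcal D_j\to(0,\infty)$ satisfy $a(2D)\le2a(D)$. Then*
$$
\min\Big\{B,\ a(2^j),\ \min_{D\in\mathcal D_j}\big(a(D)+BD^{-\theta}\big)\Big\}\le4\max_{D\in\mathcal D_j}\min\{a(D),BD^{-\theta}\}.
$$

*Proof.* Take the least $D$ with $a(D)\ge BD^{-\theta}$. If there is none, the maximum on the right is at least $a(2^j)$. If $D=1$, it is at least $B$. Otherwise it is at least $a(D/2)$, and $a(D)+BD^{-\theta}\le4a(D/2)$. ∎

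**Proposition 6.1 (Coordinate selection).** *In Lemma 6.1, let $\eta^2=\lambda\tau_j^2$, and suppose that the list contains the coordinate list at level $j$. Then, for every function $w$,*
$$
\mathbb E\|\hat\beta-\beta\|_2^2\le C\big(\|\beta-w_j\|_2^2+F_j(b_j(w))+\tau_j^2\Sigma\big).
$$
*For the coordinate list itself, $\tau_j^2\Sigma\le2^{-j}\tau_0^2$. The same statements hold with $\omega$ and $F_j^K$ in place of $\tau$ and $F_j$.*

*Proof.* Keeping the $D$ largest entries of $w_j$ leaves a squared error of at most
$$
\|w_j\|_p^p\big(D^{-1/p}\|w_j\|_p\big)^{2-p}=b_j(w)^24^{-js'}D^{-2\alpha}.
$$
Keeping none leaves at most $b_j(w)^24^{-js'}$, and keeping all leaves nothing. Now use $\operatorname{dist}(\beta,S)\le\|\beta-w_j\|_2+\operatorname{dist}(w_j,S)$, Lemma 6.1, and Lemma 6.2 with $a(D)=D\tau_j^2\log(e2^j/D)$.

For the remainder, put $N=2^j$. We have $\binom ND\le(eN/D)^D$ and $D\log(eN/D)\ge\log N$. So $\Sigma\le N^{-(2\nu+1)}$ for the coordinate list, and (7) concludes. ∎

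**Proposition 6.2 (The pooled filter).** *Let $u$ be given by (8).*

*(a) $\|u\|_{(j)}\asymp\|h\|_{(j)}$ for all $j$.*

*(b) For $D\in\mathcal D_j$,*
$$
\operatorname{dist}(h_j,E_{j,D})\le C\|\hat u-u\|_{(j)}+CD^{-\gamma}\|h\|_{(j)}\mathbf 1_{\{D<2^j\}}.
$$

*(c) If $\gamma>\alpha$ and $h\in\mathbf B^s_{p,r}(M)$, then $u\in\mathbf B^s_{p,r}(CM)$.*

*Proof.* The $i$th derivative of $x\mapsto e_v(e^x)^2$ is bounded in modulus by $C_i$ times the function itself, uniformly in $\sigma_v$. The same then holds for $\rho_n(e^x)$ and for the weights $\varpi_v(x)=e_v(e^x)^2/\rho_n(e^x)$. In particular, $\varpi_v$ varies by a bounded factor on any unit interval $I$. Hence
$$
\|\varpi_vq_v\|_{C^\gamma(I)}\le C\inf_I\varpi_v.
$$
The weights sum to one, so $\|q\|_{C^\gamma}\le C$ and $\operatorname{Re}q\ge\min(c_g,1)$. It follows that $\|1/q\|_{C^\gamma}\le C$, and (a) holds.

Fix a smooth real function $\zeta$, supported in $[1/4,3/2]$ and equal to $1$ on $[1/3,4/3]$. For $Q\in\{q,1/q\}$, let $Q_j$ be the 4-periodic function with
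$$
Q_j(x)=\zeta(x)\,Q(\log(2^jx))\quad(0<x\le2),\qquad Q_j(0)=0,\qquad Q_j(-x)=\overline{Q_j(x)}.
$$
Its $C^\gamma$ norm is bounded uniformly in $j$. By Jackson's theorem [7], for each $D\ge1$ there is a trigonometric polynomial
$$
T_D(x)=\sum_{|k|\le2D}t_ke^{-\pi\mathrm ikx/2}\quad\text{with}\quad\|T_D-Q_j\|_\infty\le CD^{-\gamma}.
$$
For $\gamma=0$, take $T_D=0$. Averaging $T_D(x)$ with $\overline{T_D(-x)}$ makes the $t_k$ real. The operator $\mathsf T_Dw=\sum_kt_kw(\cdot-k2^{-j-2})$ multiplies the $\ell$th Fourier coefficient by $T_D(2^{-j}\ell)$.

For (b), take $Q=1/q$. Then $\mathcal F(h)(\ell)=Q_j(2^{-j}\ell)\mathcal F(u)(\ell)$ on $\mathcal C_j$, so
$$
\|h-\mathsf T_D\hat u\|_{(j)}\le CD^{-\gamma}\|u\|_{(j)}+C\|u-\hat u\|_{(j)}.
$$
Since $(\mathsf T_D\hat u)_j\in E_{j,D}$, this proves (b) for $D<2^j$. For $D=2^j$, the indices $|k|\le2D$ cover all residues modulo $2^{j+2}$. We may then choose $T_D$, with real coefficients, to equal $Q_j$ on $2^{-j}\mathbb Z$. This removes the first term.

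For (c), take $Q=q$. The operator $\mathsf T_{2D}-\mathsf T_D$ has norm at most $CD^{-\gamma}$ on $L^2$. On $L^1$ its norm is at most the sum of the moduli of its coefficients. By the Cauchy–Schwarz inequality and Parseval's identity, this sum is at most $CD^{1/2-\gamma}$. By the Riesz–Thorin theorem, its norm on $L^p$ is at most $CD^{\alpha-\gamma}$.

Summing over dyadic $D$ shows that the multiplier $Q_j(2^{-j}\ell)$ is bounded on $L^p$, uniformly in $j$. Apply it to the part of $h$ on levels $j-1,j,j+1$. The level-$j$ coefficients of the result are $u_j$. So (4) gives $b_j(u)\le C\sum_{|i-j|\le1}b_i(h)$, which proves (c). ∎

### 6.2 Proof of Proposition 4.1

(a) Let $j_*$ be the first level with $2^j\tau_j^2\ge4^{-js}$, that is, with $2^j\ge N_n$. By (7), $2^{j_*}\tau_{j_*}^2\asymp4^{-j_*s}$. The choice $j=j_*$, $D=2^{j_*}$ gives $\Phi_n\ge c4^{-j_*s}$.

For $j\le j_*$ we have $F_j(M)\le2^j\tau_j^2\le C2^{j-j_*}4^{-j_*s}$. For $j>j_*$, use (2) to choose $\theta\in(0,1)$ with $\theta s>(2\nu+1)\alpha$. Write $z=D2^{-j}$ and note that $z\log(e/z)\le Cz^\theta$. Bounding a minimum by a weighted geometric mean and using (7), we get
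$$
\begin{aligned}
F_j(M)&\le C\sup_{0<z\le1}\min\{2^j\tau_j^2z^\theta,\ 4^{-js}z^{-2\alpha}\}\\
&\le C(2^j\tau_j^2)^{\frac{2\alpha}{2\alpha+\theta}}(4^{-js})^{\frac\theta{2\alpha+\theta}}\le C4^{-j_*s}2^{-c(j-j_*)}.
\end{aligned}
$$
Hence $\Phi_n\asymp N_n^{-2s}$. Finally, $\rho_n(x)\ge x^{-2\delta}\rho_n$ for $x\ge1$, so $N_n^{2s+2\nu+1}\ge\rho_n$.

The same argument applies to $\Phi_n^K$. Its lower bound uses only $D=2^j$, where the terms defining $F_j^K$ and $G_j$ coincide if $\bar\gamma=\alpha$. We record the consequence:
$$
\Phi_n^K\le C\Psi_n\qquad\text{if (2) holds and }\gamma\le\alpha. \tag{13}
$$

(b) We have $\omega_j^2\le4^{j\nu}/\kappa_n$, and $\Psi_n$ is nondecreasing in each $\omega_j$. It suffices to find the order of $\Psi_n$ when $\omega_j^2=4^{j\nu}/\kappa_n$. Optimizing over $D$ then gives
$$
G_j(b)\asymp\min\Big\{\frac{2^{j(2\nu+1)}}{\kappa_n},\ \ \Big(b^2\kappa_n^{-2\bar\gamma}4^{j(2\nu\bar\gamma-s')}\Big)^{\frac1{2\bar\gamma+1}},\ \ b^24^{-js'}\Big\}.
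$$
Define $j_1,j_2$ by $2^{j_1}=\kappa_n^{1/(2s'+2\bar\gamma+2\nu+1)}$ and $2^{j_2}=\kappa_n^{1/(2s'+2\nu)}$. For $b=1$, the three terms attain the minimum for $j\le j_1$, $j_1\le j\le j_2$ and $j\ge j_2$, respectively.

If $s'>2\nu\bar\gamma$, the sequence $G_j(M)$ decreases geometrically away from $j_1$. If $s'<2\nu\bar\gamma$, it does so away from $j_2$. In both cases its peak has order $\kappa_n^{-\mu}$, and so does $\Psi_n$.

If $s'=2\nu\bar\gamma$, the levels outside $[j_1,j_2]$ contribute at most $C\kappa_n^{-\mu}$. By Hölder's inequality, the others contribute at most
$$
C\kappa_n^{-\mu}\sum_{j_1\le j\le j_2}b_j^{2/(2\bar\gamma+1)}\le C\kappa_n^{-\mu}\log^\chi(e\kappa_n).
$$
If $\chi=0$ or $\kappa_n$ is bounded, this order is attained with a single nonzero $b_j$. Otherwise it is attained with equal $b_j$ on the middle half of $[j_1,j_2]$.

(c) If $\min_v\sigma_v\ge\sigma_-$, then $\rho_n(x)\asymp x^{-2\delta}\rho_n$ and $\kappa_n(x)\asymp x^{-2\delta}\kappa_n$ for $x\ge1$. The orders found above are then exact. ∎

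### 6.3 Proof of Theorem 4.1

The statistic $V(0)$ is unbiased for $\mathcal F(h)(0)$, with variance at most $C\omega_0^2$. By (12), it remains to treat the levels $j\le J$.

Since $V$ is independent of $\hat u$, Lemma 6.1 applies to Step 2 conditionally on $\hat u$. Put
$$
R_j=\mathbb E\big(\|\hat h_j-h_j\|_2^2\mid\hat u\big),\qquad\Delta_j=\|\hat u-u\|_{(j)},\qquad H_j=\|h\|_{(j)},\qquad b_j^*=\sum_{|i-j|\le2}b_i(h).
$$
Then $\|(b_j^*)\|_r\le5M$. By (3), $H_i\le Cb_j^*2^{-js'}$ for $|i-j|\le1$. At an active level, $\Sigma\le2$.

*The case $\gamma>\alpha$.* By Proposition 6.2(c), Proposition 6.1 with $w=u$, (3) and (12),
$$
\sum_j\mathbb E\Delta_j^2\le2\,\mathbb E\|\hat u-u\|^2\le C\Phi_n. \tag{14}
$$

Suppose that level $j$ is active. Then $\omega_j\le\|\hat u\|_{(j)}\le CH_j+\Delta_j$. Lemma 6.1 with $S=\{0\}$ therefore gives $R_j\le C(H_j^2+\Delta_j^2)$. The space $E_{j,D}$ has dimension at most $5D$. With $S=E_{j,D}$, Lemma 6.1 and Proposition 6.2(b) give
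$$
R_j\le C\big(\Delta_j^2+D\omega_j^2+H_j^2D^{-2\gamma}\mathbf 1_{\{D<2^j\}}\big),\qquad D\in\mathcal D_j.
$$
By Lemma 6.2, $R_j\le C(\Delta_j^2+G_j(b_j^*))$.

Suppose that level $j$ is not active. Then $H_j\le C\|u\|_{(j)}\le C(\omega_j+\Delta_j)$, so
$$
H_j^2\le C\big(\min\{H_j^2,\omega_j^2\}+\Delta_j^2\big)\le C\big(G_j(b_j^*)+\Delta_j^2\big).
$$
Proposition 6.1 with $w=0$ gives $R_j\le C(H_j^2+2^{-j}\omega_0^2)$.

In both situations, $R_j\le C(\Delta_j^2+G_j(b_j^*)+2^{-j}\omega_0^2)$. Summing over $j$ and using (12) and (14) proves the theorem in this case.

*The case where $\gamma\le\alpha$ and (2) holds.* Whether or not the level is active, Proposition 6.1 with $w=h$ gives
$$
R_j\le C\big(F_j^K(b_j(h))+2^{-j}\omega_0^2+\min\{\omega_j^2,\|\hat u\|_{(j)}^2\}\big).
$$
Applied to Step 1 with $w=0$, the same proposition gives $\mathbb E\|\hat u_i\|_2^2\le C(H_i^2+2^{-i}\tau_0^2)$. By (3),
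$$
\mathbb E\min\{\omega_j^2,\|\hat u\|_{(j)}^2\}\le C\big(G_j(b_j^*)+2^{-j}\tau_0^2\big).
$$
Thus $\sum_{j\le J}\mathbb ER_j\le C(\Phi_n^K+\Psi_n)$, and (13) concludes. ∎

### 6.4 Proof of Theorem 4.2

We use Fano's inequality [20] in the following form.

**Lemma 6.3.** *Let admissible parameters $(f,(g_v))$ be indexed by $(x_j)_{j\in\mathcal J}\in\prod_j\mathcal X_j$, where $\mathcal J$ and the $\mathcal X_j$ are finite and $\log|\mathcal X_j|\ge2$. Suppose that $h_j$ depends only on $x_j$. Suppose also that any change of $x_j$ alone moves $h_j$ by at least $d_j$ in Euclidean norm, with Kullback–Leibler divergence at most $\frac12\log|\mathcal X_j|$. Then every estimator has maximal risk at least $\frac1{28}\sum_jd_j^2$.*

*Proof.* Take the uniform prior and condition on all indices except $x_j$. By Fano's inequality, any guess of $x_j$ is wrong with probability at least $1-\frac12-\frac{\log2}2>\frac17$. If the nearest-point guess based on $\tilde h_j$ is wrong, then $\|\tilde h_j-h_j\|_2\ge d_j/2$. Sum over $j$. ∎

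Fix $(b_j)$ with $\|(b_j)\|_r\le M$. Let $\mathcal J$ be a finite set of levels, all congruent modulo 3, on which $b_j>0$. It suffices to bound the risk below by $c\sum_{\mathcal J}F_j(b_j)$ and by $c\sum_{\mathcal J}G_j(b_j)$.

In both constructions, $h$ has no coefficients outside the levels in $\mathcal J$, and $f$ is the function of mean zero with $f^{(d)}=h$. We write $N=2^j$, and $c_1$ is a sufficiently small constant.

If two such functions $h,h'$ differ only at level $j$, then by (5)
$$
\sum_{v=1}^n\|(f-f')\star g_v\|^2\le C\frac{\|h_j-h_j'\|_2^2}{\tau_j^2},\qquad
\sum_{v\in K}\|(f-f')\star g_v\|^2\le C\frac{\|h_j-h_j'\|_2^2}{\omega_j^2}, \tag{15}
$$
where $f'$ denotes the function associated with $h'$. Recall that the divergence between two laws of (1) is $(2\epsilon^2)^{-1}$ times the total squared distance between the drifts.

**The term $\Phi_n$.** Fix any admissible kernels. Let $D$ attain the maximum in $F_j(b_j)$. If $p\ge2$, we may and do take $D=N$.

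Split the $N$ coordinates into $D$ equal blocks. In each block, place one nonzero entry with a value in $\{1/256,2/256,\dots,1\}$. Such vectors are words of length $D$ over an alphabet of size $A=256N/D$. At most $2^DA^{D/2}$ words lie within Hamming distance $D/2$ of a given word. A greedy choice therefore gives a set $\mathcal X_j$ with
$$
\log|\mathcal X_j|\ge\tfrac D2\log(64N/D)\ge2,\qquad cD\le\|x-x'\|_2^2\le2D\quad(x\ne x').
$$
Put $h_j=c_1(F_j(b_j)/D)^{1/2}x_j$. Since $\|x_j\|_p\le D^{1/p}$, we have $b_j(h)\le b_j$. By (15), changing $x_j$ gives a divergence of at most $Cc_1^2D\log(eN/D)$. Lemma 6.3 yields the bound $c\sum_{\mathcal J}F_j(b_j)$.

**The term $\Psi_n$.** We vary $h$ and the unknown kernels together, so that the law of the uncalibrated channels stays fixed. Let $D$ now attain the maximum in $G_j(b_j)$.

*Step 1: a vector with orthonormal shifts.* We define $z\in\mathbb R^D$ and $a\in\mathbb R^N$, both indexed cyclically from $0$. If $p\le2$, let each be the first coordinate vector.

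If $p>2$, let $z_k=D^{-1}\sum_{\ell=0}^{D-1}\tilde z_\ell e^{2\pi\mathrm ik\ell/D}$. Here $\tilde z_\ell=e^{\pi\mathrm i\ell^2/D}$ and $\tilde z_{D-\ell}=\overline{\tilde z_\ell}$ for $0<\ell<D/2$, and the remaining $\tilde z_\ell$ equal $1$. Then $z$ is real. Its cyclic shifts are orthonormal because $|\tilde z_\ell|=1$.

Van der Corput's estimate [19, Theorem 5.9] bounds a sum $\sum e^{2\pi\mathrm i\phi(\ell)}$ over at most $D$ consecutive integers by $C\sqrt D$ when $\phi''=1/D$. Hence $\|z\|_\infty\le CD^{-1/2}$. Put $a_k=\sqrt{D/N}\,z_{k\bmod D}$.

For $x\in\mathbb R^D$, let $(x*a)_k=\sum_{i=0}^{D-1}x_ia_{k-i}$. In both cases $\|x*a\|_2=\|x\|_2$.

*Step 2: many bounded filters.* Let $P_x(y)=D^{-1/2}\sum_{k=0}^{D-1}x_ke^{-2\pi\mathrm iky}$. Let $\mathcal S$ be the set of $x\in\mathbb R^D$ such that

- $|\sum_ix_iz_{k-i}|\le1$ for $0\le k<D$;
- $|\operatorname{Re}P_x(y)|\le1$ and $|\operatorname{Im}P_x(y)|\le1$ at the points $y=k/(16D)$, $0\le k<16D$.

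These conditions define $33D$ symmetric slabs, each of standard Gaussian measure at least $0.68$. Šidák's inequality [17] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Its use to find vectors lying in many slabs goes back to Gluskin [9]. It shows that $\mathcal S$ has measure at least $e^{-13D}$.

By its volume, a Euclidean ball of radius $t\sqrt D$ has Gaussian measure at most $(t\sqrt e)^D$. A maximal $e^{-16}\sqrt D$-separated set $\mathcal X_j\subset\mathcal S$ therefore has at least $e^{2D}$ points.

Let $x\in\mathcal S$. The first group of conditions gives $\|x\|_2\le\sqrt D$. It also gives $\|x\|_\infty\le1$ if $p\le2$, and $\|x*a\|_\infty\le\sqrt{D/N}$ if $p>2$. Thus, for every $p$,
$$
2^{j(s+1/2-1/p)}\|a\|_p\le C2^{js'},\qquad2^{j(s+1/2-1/p)}\|D^{-1/2}x*a\|_p\le2^{js'}D^\alpha. \tag{16}
$$
Bernstein's inequality [7] gives $\|P_x^{(i)}\|_\infty\le(2\pi D)^i\|P_x\|_\infty$. The second group of conditions then yields $\|P_x\|_\infty\le\sqrt2+\frac\pi{16}\|P_x\|_\infty$. Hence $\|P_x\|_\infty\le2$ and $\|P_x\|_{C^\gamma}\le CD^\gamma$.

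*Step 3: the hypotheses.* For $j\in\mathcal J$ and $x_j\in\mathcal X_j$, put
$$
A_j=c_1b_j2^{-js'},\qquad\eta_j=\frac{c_1\sqrt{G_j(b_j)}}{b_j2^{-js'}}\le c_1D^{-\bar\gamma},\qquad h_j=A_j\big(a+\eta_jD^{-1/2}x_j*a\big),
$$
where $D$ and $a$ depend on $j$. By (16), $h\in\mathbf B^s_{p,r}(M)$.

Let $h^0$ be the function with coefficients $A_ja$ at the levels $j\in\mathcal J$. With $\zeta$ as in the proof of Proposition 6.2, let
$$
t(y)=\sum_{j\in\mathcal J}\eta_j\,\zeta(2^{-j}e^y)\,P_{x_j}(2^{-j}e^y),\qquad y\in\mathbb R.
$$
The supports of the summands are at least $\log(4/3)$ apart, so $\|t\|_{C^\gamma}\le Cc_1$. A shift of the level-$j$ coefficients by one position is a translation by $2^{-j}$. Consequently,
$$
\mathcal F(h)(\ell)=(1+t(\log\ell))\,\mathcal F(h^0)(\ell),\qquad\ell\ge1.
$$

Let $\bar c=(c_g+C_g)/2$. For every $v\notin K$, take $q_v=\bar c/(1+t)$ and $\mathcal F(g_v)(0)=\bar c$. Then $\|q_v-\bar c\|_{C^\gamma}\le Cc_1$, so these kernels belong to $\mathcal G_\gamma$. For $v\notin K$ and $\ell\ge1$,
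$$
\mathcal F(f\star g_v)(\ell)=\bar c\,e_v(\ell)(2\pi\mathrm i\ell)^{-d}\mathcal F(h^0)(\ell),
$$
which does not depend on $(x_j)$. Only the calibrated channels therefore contribute to the divergence.

A change of $x_j$ moves $h_j$ by between $e^{-16}A_j\eta_j$ and $2A_j\eta_j$. Moreover, $A_j^2\eta_j^2=c_1^4G_j(b_j)\le c_1^4D\omega_j^2$. By (15), the divergence is at most $Cc_1^4D\le\frac12\log|\mathcal X_j|$. Lemma 6.3 yields the bound $c\sum_{\mathcal J}G_j(b_j)$. ∎

### 6.5 Proof of Theorem 4.3

We construct pooling weights for which the pooled filter is within $O(n^{-1/2})$ of $1$. Like the relations of [21], the identity that we use eliminates the unknown kernels algebraically. Here it links different frequencies of a single channel.

*Step 1: an identity.* Take any set $\mathcal L=\{\ell_0,\dots,\ell_m\}\subset\{1,\dots,L\}$ of $m+1$ frequencies. Let $\Lambda_0,\dots,\Lambda_m$ be the Lagrange polynomials for the nodes $\ell_i^2$, and note that $\Lambda_i(0)\ne0$. Put
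$$
\theta_i=\mathcal F(f)(\ell_i),\qquad x_{v,i}=\frac{\theta_i}{P_v(\ell_i^2)},\qquad a_v=\prod_ix_{v,i},\qquad z_{v,i}=\prod_{k\ne i}x_{v,k}.
$$
Since $\theta_iz_{v,i}=a_vP_v(\ell_i^2)$, interpolation gives
$$
a_vP_v(y)=\sum_i\Lambda_i(y)\theta_iz_{v,i}\qquad\text{for all }y. \tag{17}
$$
At $y=0$ this reads $a_v=z_v^\top\beta$, where $\beta_i=\Lambda_i(0)\theta_i$. Hence
$$
\Gamma\beta=\frac1n\sum_va_vz_v,\qquad\text{where}\quad\Gamma=\frac1n\sum_vz_vz_v^\top.
$$
No complex conjugates are taken here.

*Step 2: empirical versions.* Define $\hat a_v,\hat z_v,\hat\Gamma$ by replacing $x_{v,i}$ with $y^+_{\ell_i,v}$. The errors $y^+_{\ell_i,v}-x_{v,i}$ are independent circular complex Gaussians, so all their positive integer powers have mean zero. Every polynomial in the $x_{v,i}$ is therefore estimated without bias by substitution; compare [18]. The polynomials used below have bounded variance after substitution, because $|x_{v,i}|\le C$.

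For a constant $A$, we *accept* $\mathcal L$ if $\hat\Gamma$ is invertible and
$$
\|\hat\Gamma^{-1}\|\le A,\qquad\Big|\frac1n\sum_v\hat a_v\Big|\ge\frac1A,\qquad\frac1n\sum_v\big(|\hat a_v|^2+\|\hat z_v\|_2^2\big)\le A.
$$

Consider a set $\mathcal L$ supplied by Condition 2. The numbers $t_v=\prod_iP_v(\ell_i^2)^{-1}$ are positive and of order one. Since $a_v=t_v\prod_i\theta_i$, we have $|n^{-1}\sum_va_v|\ge c$. Also $z_v=t_v\Theta\mathsf V\mathbf p_v$, where $\Theta=\operatorname{diag}(\prod_{k\ne i}\theta_k)$ and $\mathsf V$ is the Vandermonde matrix of the nodes. Thus
$$
\Gamma=\Theta\mathsf V\Big(\frac1n\sum_vt_v^2\mathbf p_v\mathbf p_v^\top\Big)\mathsf V^\top\Theta,
$$
and Condition 1 gives $\|\Gamma^{-1}\|\le C$.

These constants depend only on the quantities that the estimator is allowed to use. Fix $A$ large in terms of those quantities. By Chebyshev's inequality, this set $\mathcal L$ is accepted with probability at least $1-C/n$.

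*Step 3: the weights.* For an accepted set, put
$$
\hat\beta=\hat\Gamma^{-1}\frac1n\sum_v\hat a_v\hat z_v,\qquad\hat\theta_i=\frac{\hat\beta_i}{\Lambda_i(0)},\qquad
w_v(\ell)=\frac{\sum_i\Lambda_i(\ell^2)\hat\theta_i\hat z_{v,i}}{\sum_{v'}\hat a_{v'}}\quad(\ell\ge1).
$$
The acceptance conditions imply
$$
\sum_v|w_v(\ell)|^2\le C\ell^{2\delta}/n, \tag{18}
$$
with a known constant.

We have $\hat\beta-\beta=\hat\Gamma^{-1}n^{-1}\sum_v\hat z_v(\hat a_v-\hat z_v^\top\beta)$. The summands are independent and centered, with bounded variance. Hence, for every $\mathcal L$,
$$
\mathbb E\big(\|\hat\theta-\theta\|_2^2\,\mathbf 1_{\{\mathcal L\text{ accepted}\}}\big)\le C/n.
$$

The pooled filter $Q(\ell)=\sum_vw_v(\ell)/P_v(\ell^2)$ satisfies
$$
Q(\ell)-1=\Big(\frac1n\sum_v\hat a_v\Big)^{-1}\frac1n\sum_v\Big(\sum_i\frac{\Lambda_i(\ell^2)}{P_v(\ell^2)}\hat\theta_i\hat z_{v,i}-\hat a_v\Big).
$$
By (11), the ratios $\Lambda_i(\ell^2)/P_v(\ell^2)$ are bounded uniformly in $\ell$ and $v$. On acceptance, replacing $\hat\theta$ by $\theta$ therefore changes the right side by at most $C\|\hat\theta-\theta\|_2$. After this replacement, the summands over $v$ are independent with bounded variance, and they are centered by (17). Therefore
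$$
\sup_{\ell\ge1}\mathbb E\big(|Q(\ell)-1|^2\,\mathbf 1_{\{\mathcal L\text{ accepted}\}}\big)\le C/n. \tag{19}
$$

*Step 4: the estimator.* If no set is accepted, let $\check h=0$. This event contributes at most $C/n$ to the risk. Otherwise, use the first accepted set in a fixed order, and put
$$
U(\ell)=(2\pi\mathrm i\ell)^d\sum_vw_v(\ell)\,y^-_{\ell,v},\qquad U(-\ell)=\overline{U(\ell)}\qquad(\ell\ge1).
$$
Given $Y^+$, the resulting vectors $U_j$ are Gaussian with means $u_j$, where now $\mathcal F(u)(\ell)=Q(\ell)\mathcal F(h)(\ell)$ for $\ell\ge1$. By (18), their covariances are at most $\lambda\tau_j^2I$ for a new known constant $\lambda$.

Apply Step 1 of Section 3.2 with this constant to get $\hat u$. Let $\check h=\hat u$ if $d\ge1$, and $\check h=\hat u+n^{-1}\sum_vy^-_{0,v}$ if $d=0$. Since $\mathcal F(g_v)(0)=1$, the constant term contributes at most $C/n$ to the risk.

Apply Proposition 6.1 with $w=h$, conditionally on $Y^+$. Then use (12), and sum (19) over the boundedly many sets $\mathcal L$. This gives
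$$
\mathbb E\|\check h-h\|^2\le C\Phi_n+\frac Cn\big(1+\|h\|^2\big)\le C\Phi_n,
$$
since $1/n\le\tau_0^2\le C\Phi_n$. ∎
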